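# A Maximum Principle for MaxiMin Active Learning with the Laplace Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-based score of MaxiMin active learning measures how far a minimum norm interpolator moves when one more example is labeled. This paper asks where that movement is largest. For the Laplace kernel it is always largest at the new example. Equivalently, every Lagrange function of the kernel takes values in $[-1,1]$, for all point sets, bandwidths and dimensions. Both endpoints are sharp, and the statement fails for smoother exponential kernels and for the $\ell_p$ versions with $p<2$. As consequences, the score can be estimated from a random pool at a dimension-free rate, and MaxiMin finds isolated clusters even when some examples are mislabeled.

## 1 Introduction

Labels are expensive, so an active learner tries to predict which label will change its model the most. Karzand and Nowak [1] developed this idea for models that fit their training data exactly. Their MaxiMin criterion gives each unlabeled example the label that is cheaper to interpolate and scores the resulting function. One score is the norm of the new interpolator. The other, *data-based* score is the mean squared change in the predictions, in the spirit of model change criteria [2, 3]. They prove that it samples equal, well-separated balls one after another, as long as each visited ball holds a single label.

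Later stages of learning are harder to analyze, because the learner then places examples very close together and the kernel matrix becomes nearly singular. A label inside a tiny group of points might swing the predictions far away, and the data-based score would keep returning to that group. In one dimension this cannot happen for the Laplace kernel: the formulas in [1] show that the change is a tent with its peak at the new example. This suggests a question.

> In higher dimensions, can a label change the prediction somewhere else by more than it does at the labeled point?

There is reason to expect that it can. In $\mathbb R^d$ the Laplace kernel is the Green function of an operator of order $d+1$. For $d\geq2$ the usual maximum principle is unavailable, and the change can take both signs.

Bounds on Lagrange functions of Sobolev kernels are known for quasi-uniform points [4], points of controlled local density [5] and lattices [6]. An active learner need not produce any of these. The closest result without geometric assumptions is due to Mayboroda and Maz'ya [7, 8]. For odd $d\geq3$, they bound the Green function of $(-\Delta)^{(d+1)/2}$ on any bounded domain by a dimension-dependent multiple of the distance to the boundary. Their work suggested to us that the Laplace kernel is the borderline case.

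We prove that the answer to the question is no, and establish the following properties.

- Every Lagrange function of the Laplace kernel is bounded by $1$ in absolute value, with no assumption on the points or the dimension (Theorem 1). To our knowledge, no dimension-free bound of this kind has been published.
- The bound is sharp, and it fails for the other radial kernels considered in [1] (Proposition 1).
- The Green function above is largest on the diagonal. This gives an explicit constant in the bound of [7] and extends that bound to even $d$ (Corollary 1).
- The data-based score is bounded independently of the geometry, and its empirical version is accurate along every adaptive run (Corollary 2).
- In fixed dimension, the number of queries lost to a few mislabeled examples is only logarithmic in the inverse spacing of the pool. This yields a cluster discovery guarantee that places no geometric condition on the other clusters (Theorems 2 and 3).

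Exploration guarantees for different, graph-based criteria appear in [9, 10].

## 2 The Effect of One Label

### 2.1 Minimum norm interpolation

Let $k$ be a strictly positive definite kernel with $k(x,x)=1$ and Reproducing Kernel Hilbert Space (RKHS) $\mathcal H$. Write $\rho=1-k$. Our main example is the Laplace kernel on $\mathbb R^d$,
$$k(x,x')=\exp(-\|x-x'\|_2/h).$$

For a finite set $X$ and $z\in X$, the *Lagrange function* $\chi_z^X$ is the minimum norm function that equals $1$ at $z$ and $0$ on the rest of $X$. The minimum norm interpolator of labels $y_z\in\{-1,+1\}$ is
$$f=\sum_{z\in X}y_z\chi_z^X .$$
Thus $\chi_z^X(x)$ is the weight of the label $y_z$ in the prediction at $x$, also called a kriging weight.

Let $\mathbf K$ be the kernel matrix of $X$ and let $\mathbf a_x=(k(z,x))_{z\in X}$. Define the posterior covariance and variance
$$C_X(x,x')=k(x,x')-\mathbf a_x^T\mathbf K^{-1}\mathbf a_{x'},\qquad V_X(x)=C_X(x,x).$$
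Since $V_X(x)$ is the squared distance from $k(x,\cdot)$ to the span of $\{k(z,\cdot):z\in X\}$,
$$V_X(x)\le 1-k(x,z)^2\le2\rho(x,z)\qquad\text{for all } z\in X. \tag{1}$$

### 2.2 The data-based score

For $u\notin X$, let $f^u_\ell$ be the interpolator after adding $u$ with label $\ell$. Then
$$f^u_\ell-f=(\ell-f(u))\,\chi_u,\qquad \chi_u:=\chi_u^{X\cup\{u\}}=\frac{C_X(u,\cdot)}{V_X(u)}. \tag{2}$$
The label giving the smaller norm is the sign of $f(u)$ [1, Proposition 1]. For a fixed input distribution $P$, the data-based score is therefore
$$\mathsf{score}_{\mathtt D}(u)=\big(1-|f(u)|\big)^2\int\chi_u(x)^2\,dP(x). \tag{3}$$
MaxiMin labels an unlabeled pool point of largest score.

The general bound from the Cauchy–Schwarz inequality is $|\chi_u(x)|\le\sqrt{V_X(x)/V_X(u)}$. It diverges as $u$ approaches a labeled point.

## 3 A Maximum Principle in an RKHS

### 3.1 Admissible kernels

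Call $k$ *admissible* if the kernel $2k-k^2$ is positive semidefinite (PSD), where the square is taken pointwise.

**Lemma 1.** *For any probability measure $\mu$ on $(0,\infty)$, the kernel $k(x,x')=\int e^{-a\|x-x'\|_2}\,d\mu(a)$ is admissible in every dimension.*

*Proof.* We use the classical representation as a mixture of Gaussians [11],
$$e^{-ar}=\frac1{2\sqrt\pi}\int_0^\infty e^{-\lambda r^2}\,a\,e^{-a^2/4\lambda}\,\lambda^{-3/2}\,d\lambda .$$
It shows that $k$ is strictly positive definite. For $a,b>0$,
$$a e^{-a^2/4\lambda}+be^{-b^2/4\lambda}-(a+b)e^{-(a+b)^2/4\lambda}\ge0 .$$
Hence $e^{-ar}+e^{-br}-e^{-(a+b)r}$ is a nonnegative mixture of Gaussians and defines a PSD kernel. Its integral against $d\mu(a)\,d\mu(b)$ is $2k-k^2$. ∎

The lemma covers the Laplace kernel. By complete monotonicity it also covers $\exp(-\|x-x'\|_2^\beta/h)$ for $0<\beta<1$.

### 3.2 Where a label has its largest effect

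**Theorem 1 (Maximum principle).** *Let $k$ be admissible and let $X$ be finite.*

1. *For all $z\in X$ and all $x$, we have $|\chi_z^X(x)|\le1$, with equality only at $x=z$. In particular, for every $u\notin X$ and either label $\ell$,*
$$\sup_x|f^u_\ell(x)-f(x)|=|\ell-f(u)|.$$
2. *For $z\in X$ and $x\ne z$,*
$$\chi_z^X(x)^2\le\frac{V_X(x)}{2\rho(x,z)}\qquad\text{and}\qquad|\chi_z^X(x)|\le\frac{V_X(x)}{\rho(x,z)}. \tag{4}$$
3. *For all $x,x'$,*
$$|C_X(x,x')|\le\min\{V_X(x),V_X(x')\},\qquad |V_X(x)-V_X(x')|\le2\rho(x,x').$$

The theorem follows from two bounds on the inverse kernel matrix. To prove them we attach an operator to each point. It has $-1$ as an eigenvalue, and admissibility limits the sum of its squared eigenvalues to $2$, so it must be a contraction. The comparison of a matrix with its inverse through the entrywise product $\circ$ is in the spirit of Fiedler's inequality [12].

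**Lemma 2.** *Let $k$ be admissible and let $x_1,\dots,x_n$ be distinct. Put $\mathbf Q=\mathbf K^{-1}$ and $\rho_{ij}=1-K_{ij}$. Then for $i\neq j$,*
$$2\rho_{ij}Q_{ij}^2\le Q_{jj}\qquad\text{and}\qquad\rho_{ij}|Q_{ij}|\le1 .$$

*Proof.* Let $k_i=k(x_i,\cdot)$ and $\chi_i=\sum_lQ_{il}k_l$. In $\mathcal H$,
$$\langle k_i,k_j\rangle=K_{ij},\qquad\langle\chi_i,k_j\rangle=\delta_{ij},\qquad\langle\chi_i,\chi_j\rangle=Q_{ij}.$$
Write $a\otimes b$ for the operator $g\mapsto\langle b,g\rangle a$. On the span of the $k_l$, define the self-adjoint operators
$$U_i=\sum_lQ_{il}\,k_l\otimes k_l,\qquad S_i=k_i\otimes\chi_i+\chi_i\otimes k_i,\qquad W_i=U_i-S_i .$$
Since $U_i\chi_j=Q_{ij}k_j$, we have
$$W_i\chi_j=Q_{ij}(k_j-k_i)-\delta_{ij}\chi_i. \tag{5}$$
Using $K_{jj}=1$, we compute
$$\begin{aligned}
\operatorname{tr}(U_iU_j)&=\big(\mathbf Q(\mathbf K\circ\mathbf K)\mathbf Q\big)_{ij},\\
\operatorname{tr}(U_iS_j)&=2\langle U_i\chi_j,k_j\rangle=2Q_{ij},\\
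\operatorname{tr}(S_iS_j)&=2K_{ij}Q_{ij}+2\delta_{ij}.
\end{aligned}$$
By admissibility, the matrix
$$\mathbf R=\mathbf Q(2\mathbf K-\mathbf K\circ\mathbf K)\mathbf Q=2\mathbf Q-\mathbf Q(\mathbf K\circ\mathbf K)\mathbf Q$$
is PSD. Combining the three traces gives
$$\operatorname{tr}(W_iW_j)+R_{ij}=2\delta_{ij}-2\rho_{ij}Q_{ij}. \tag{6}$$

Taking $i=j$ in (6) shows that $\operatorname{tr}(W_i^2)\le2$. By (5), $-1$ is an eigenvalue of $W_i$. The squares of the remaining eigenvalues therefore sum to at most $1$, so $W_i$ has operator norm $1$. For $j\neq i$, (5) now gives
$$2\rho_{ij}Q_{ij}^2=\|W_i\chi_j\|^2\le\|\chi_j\|^2=Q_{jj}.$$

The left side of (6) is a Gram matrix plus a PSD matrix. Hence the matrix $(\delta_{ij}-\rho_{ij}Q_{ij})$ is PSD. Its diagonal entries equal $1$, so all its entries have absolute value at most $1$. ∎

*Proof of Theorem 1.* Parts 1 and 2 are immediate for $x\in X$. Otherwise apply Lemma 2 to $X\cup\{x\}$, with $x_i=z$ and $x_j=x$. Block inversion gives
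$$Q_{jj}=\frac1{V_X(x)},\qquad Q_{ij}=-\frac{\chi_z^X(x)}{V_X(x)},$$
and (4) follows. By (1) and (4), $\chi_z^X(x)^2\le(1+k(x,z))/2<1$. Together with (2), this proves part 1.

If $x\in X$, then $C_X(x,\cdot)=0$. If not, (2) and part 1 give $|C_X(x,x')|\le V_X(x)$. Symmetry gives the first claim of part 3. It follows that
$$|V_X(x)-V_X(x')|\le V_X(x)+V_X(x')-2C_X(x,x').$$
The right side is the squared norm of an orthogonal projection of $k(x,\cdot)-k(x',\cdot)$, so it is at most $2\rho(x,x')$. ∎

The bound also holds for kernel ridge regression. For $x\notin X$ and $\lambda>0$, the weights $(\mathbf K+\lambda\mathbf I)^{-1}\mathbf a_x$ are the interpolation weights of $\tilde k=\theta k+(1-\theta)\mathbf 1_{x=x'}$, where $\theta=1/(1+\lambda)$. This kernel is admissible, because
$$2\tilde k-\tilde k^2=\theta^2(2k-k^2)+2\theta(1-\theta)k+(1-\theta)^2\mathbf 1_{x=x'} .$$

### 3.3 Other radial basis kernels

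Two further families appear in [1]. One replaces the Euclidean norm by an $\ell_p$ norm. The other, used in the proof of Proposition 3 there, raises the distance to a power greater than one. Either change destroys the maximum principle.

**Proposition 1.** *Fix $h>0$.*

1. *For the Laplace kernel, the infimum of $\chi^X_z(x)$ over all dimensions, sets and points is $-1$.*
2. *For $\exp(-\|x-x'\|_p/h)$ with $1\le p<2$, this infimum is less than $-1$. For $p=1$ it is $-\infty$.*
3. *Consider $\exp(-\|x-x'\|_2^\beta/h)$ on $\mathbb R^2$ with $1<\beta\le2$, and let $P$ not be concentrated on the horizontal axis. Label $(\pm\varepsilon,0)$ with $\pm1$ and let $u=(0,\varepsilon)$. Then $f(u)=0$, and $\mathsf{score}_{\mathtt D}(u)\to\infty$ as $\varepsilon\to0$.*

In the setting of part 3, the Laplace kernel gives a score of at most $1$. The proof appears in Appendix A.1.

### 3.4 Green functions

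Letting the labeled points fill the complement of a domain gives a statement about differential operators. Put
$$\tau=\frac{d+1}2,\qquad c_d=\frac1{2^d\pi^{(d-1)/2}\Gamma(\tau)}.$$
For a bounded open set $\Omega\subset\mathbb R^d$, let $G$ be the Dirichlet Green function of $(-\Delta)^\tau$. That is, $G$ is the reproducing kernel of the completion of $C_c^\infty(\Omega)$ in the norm $\|(-\Delta)^{\tau/2}\varphi\|_{L^2(\mathbb R^d)}$.

**Corollary 1.** *For every $d\geq1$ and all $x,x'\in\Omega$,*
$$|G(x,x')|\le G(x,x)\le2c_d\operatorname{dist}(x,\partial\Omega).$$

For example, the biharmonic Green function of any bounded domain in $\mathbb R^3$ is largest at its pole, where it is at most $\operatorname{dist}(x,\partial\Omega)/(4\pi)$. For odd $d\ge3$, the bound by the distance follows, with an unspecified constant, from [7, Theorem 3.1]. That theorem also treats derivatives and other orders, which we do not. The proof appears in Appendix A.2.

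## 4 Properties of the Data-Based Criterion

From here on, $k$ is the Laplace kernel.

### 4.1 Size and estimation of the score

In practice the integral in (3) is replaced by an average over the unlabeled pool. Denote the result by $\widehat{\mathsf{score}}_{\mathtt D}$. This replacement is justified informally in [1] by density and regularity of the data. Theorem 1 shows that neither is needed.

**Corollary 2.** *With $n$ labeled points, $|f|\le n$ everywhere, and*
$$\mathsf{score}_{\mathtt D}(u)\le(1-|f(u)|)^2\le\max\{1,(n-1)^2\}.$$
*Suppose the pool consists of $N$ independent draws from a non-atomic $P$, and let $1\le n\le N/2$. With probability at least $1-\gamma$, simultaneously for all labeled subsets of size less than $n$, all labels and all unlabeled pool points $u$,*
$$\big|\widehat{\mathsf{score}}_{\mathtt D}(u)-\mathsf{score}_{\mathtt D}(u)\big|\le(1-|f(u)|)^2\left(\sqrt{\frac{n\ln N+\ln(2/\gamma)}N}+\frac2N\right).$$

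The proof appears in Appendix B.1.

### 4.2 Mislabeled examples

Consider a finite pool in $\mathbb R^d$ whose points are at least $\delta$ apart, where $0<\delta\le h$. We make the following assumption.

**(A)** Some $g\in\mathcal H$ with $\|g\|_{\mathcal H}\le B$ takes values $\pm1$ on the pool and agrees with all but $m$ of the labels.

The $m$ exceptions are arbitrary, and they can make the norm of the interpolator very large. Two opposite labels at distance $\delta$ already force $\|f\|_{\mathcal H}\ge\sqrt{2h/\delta}$. A bound based on the norm alone therefore grows like a power of $1/\delta$. The next theorem replaces that power by a logarithm.

**Theorem 2 (Few queries have a large score).** *Assume (A), let $P$ be any probability distribution, and let $s>0$. In any sequence of queries, the number whose score is at least $s$ when they are made is at most*
$$T(s)=\frac{2B}{\sqrt s}+\frac{16m^3}s+m\Big(1+\frac{64m}{\sqrt s}\Big)^d\Big\lceil\log_2\frac h\delta\Big\rceil .$$

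The proof appears in Appendix B.2. The first term comes from identities that are standard in the analysis of greedy kernel methods (see [13]). The other two rely on Theorem 1.

### 4.3 Cluster exploration

An isolated cluster keeps a large score until it is labeled, so Theorem 2 limits how long it can be ignored.

**Theorem 3 (Discovery of an isolated cluster).** *Assume (A). Let $A$ be a set of diameter at most $h$ that contains a pool point and has mass $P(A)=\alpha>0$. Put $n=\lfloor T(\alpha/16)\rfloor+1$, and suppose every pool point outside $A$ is at distance at least $h\ln(20n^2)$ from $A$. Then data-based MaxiMin, started with no labels, labels a point of $A$ within $n$ queries.*

Without mislabeled examples, this takes at most $8B/\sqrt\alpha+1$ queries in every dimension. Random sampling from $P$ takes $1/\alpha$ queries on average. In contrast to [1, Theorem 5], the rest of the pool may have any shape and may receive many closely spaced labels along the way. The proof appears in Appendix B.3.

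## 5 Conclusion and Future Work

With the Laplace kernel, a label has its largest effect at the point where it is observed, however ill-conditioned the kernel matrix is. The proof uses only the positivity of $2k-k^2$. The result bounds the data-based score and limits the number of queries that mislabeled examples can attract.

Several questions remain. We do not know whether the dependence on $d$ and $\delta$ in Theorem 2 is necessary. We also do not prove consistency on an infinite pool in which the two classes touch along a boundary. There the norm of the interpolator can diverge, and a proof would need to control the combined effect of many nearby opposite labels.

## Appendix A: Sharpness and Limits of the Maximum Principle

### A.1 Other radial basis kernels (Proof of Proposition 1)

By rescaling, assume $h=1$.

**Parts 1 and 2 for $1<p\le2$.** Work in $\mathbb R^{M+1}$ with standard basis $e_0,\dots,e_M$. For $a,\sigma,t,\varepsilon>0$, take
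$$X=\{0\}\cup\{\varepsilon(ae_0+\sigma e_i):1\le i\le M\},\qquad x=\varepsilon te_0 .$$
Put
$$r=\|(a,\sigma)\|_p,\qquad b=2^{1/p}\sigma,\qquad t'=\|(t-a,\sigma)\|_p,\qquad\kappa=\frac{1+(M-1)e^{-\varepsilon b}}M .$$
Note that $b<2r$. By symmetry, the $M$ nonzero points have equal weights at $x$. If $w$ is their total weight and $\chi=\chi_0^X(x)$, the interpolation equations are
$$\chi+we^{-\varepsilon r}=e^{-\varepsilon t},\qquad\chi e^{-\varepsilon r}+w\kappa=e^{-\varepsilon t'} .$$
Hence
$$\chi=\frac{\kappa e^{-\varepsilon t}-e^{-\varepsilon(r+t')}}{\kappa-e^{-2\varepsilon r}} .$$
Let $M\to\infty$, then $\varepsilon\to0$, then $t\to\infty$. Since $p>1$, we have $t'-t\to-a$, and the iterated limit of $\chi$ is
$$\frac{r-a-b}{2r-b}=-1+\frac{3r-(a+2b)}{2r-b}.$$

Let $q=p/(p-1)$. By the equality case of Hölder's inequality,
$$\max_{a,\sigma>0}\frac{a+2b}r=(1+2^{2q-1})^{1/q}.$$
The function $3^{-q}+\frac12(4/3)^q$ is strictly convex and equals $1$ at $q=1$ and $q=2$. So the maximum equals $3$ for $p=2$ and exceeds $3$ for $p<2$. At a maximizer, the limit of $\chi$ is $-1$ in the first case and less than $-1$ in the second. Theorem 1 supplies the matching lower bound for $p=2$.

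**Part 2 for $p=1$.** Take $X=\{0,\varepsilon e_1,\dots,\varepsilon e_d\}$ and $x=\varepsilon(1,\dots,1)$, and put $\theta=e^{-\varepsilon}$. Substitution in the interpolation equations verifies that
$$\chi^X_{\varepsilon e_i}(x)=\theta^{d-1},\qquad\chi_0^X(x)=-(d-1)\theta^d .$$
Let $\varepsilon\to0$ and then $d\to\infty$.

**Part 3.** Let $z_\pm=(\pm\varepsilon,0)$. Symmetry gives $f(u)=0$ and
$$C_X(u,x)=k(u,x)-w\big(k(z_+,x)+k(z_-,x)\big),$$
where
$$w=\frac{k(u,z_+)}{1+k(z_+,z_-)}=\frac12+O(\varepsilon^\beta).$$
For fixed $x=(x_1,x_2)$ with $x_2\ne0$, Taylor expansion gives
$$C_X(u,x)=\varepsilon\beta\|x\|_2^{\beta-2}x_2\,e^{-\|x\|_2^\beta}+O(\varepsilon^\beta).$$
By (1), $0<V_X(u)=O(\varepsilon^\beta)$. Since $\beta>1$, (2) shows that $|\chi_u(x)|\to\infty$. Fatou's lemma applied to (3) completes the proof. ∎

### A.2 Green functions (Proof of Corollary 1)

The Fourier transform of $c_dh\,e^{-\|x\|_2/h}$ is $(h^{-2}+\|\xi\|_2^2)^{-\tau}$. Hence $c_dh\,k$ is the reproducing kernel of $H^\tau(\mathbb R^d)$ with the norm
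$$\|\varphi\|_h=\|(h^{-2}-\Delta)^{\tau/2}\varphi\|_{L^2}.$$
The subspace of functions vanishing on a finite set $X$ has kernel $c_dh\,C_X$. By Theorem 1, this kernel $F$ satisfies
$$|F(x,x')|\le F(x,x). \tag{7}$$
Along a monotone sequence of closed subspaces, the orthogonal projections converge strongly, so the reproducing kernels converge pointwise. Thus (7) passes to such limits.

Let $\Omega_j=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>1/j\}$. Letting $X$ increase to a dense subset of $\mathbb R^d\setminus\Omega_j$ gives (7) for the space $E_j$ of functions vanishing outside $\Omega_j$.

Let $E$ be the closure of $C_c^\infty(\Omega)$ in $H^\tau(\mathbb R^d)$. Mollification shows that $E_j\subset E$, and $\bigcup_jE_j$ contains $C_c^\infty(\Omega)$. So (7) holds for the kernel $G_h$ of $(E,\|\cdot\|_h)$. Functions in $E$ vanish at every $z\in\partial\Omega$, and therefore
$$G_h(x,x)\le c_dh\,V_{\{z\}}(x)\le2c_d\|x-z\|_2 .$$

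By the Poincaré inequality, $\|\varphi\|_h/\|(-\Delta)^{\tau/2}\varphi\|_{L^2}\to1$ uniformly over nonzero $\varphi\in E$ as $h\to\infty$. Hence $G_h\to G$ pointwise, and both bounds hold for $G$. ∎

## Appendix B: MaxiMin with the Data-Based Score

### B.1 Estimating the score (Proof of Corollary 2)

The first claims follow from $f=\sum_zy_z\chi_z^X$, equation (3) and Theorem 1.

For the last claim, fix the indices of the labeled points and of $u$. There are at most $N^n$ choices. Conditionally on these points, the values of $\chi_u^2$ at the other pool points are independent, lie in $[0,1]$, and have mean $\int\chi_u^2\,dP$. There are at least $N/2$ of them. By Hoeffding's inequality, their average differs from this mean by more than $t$ with probability at most $2e^{-Nt^2}$.

Including $u$ itself changes the average by at most $2/N$. Since $\chi_u$ does not depend on the labels, a union bound over the indices finishes the proof. ∎

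### B.2 Mislabeled examples (Proof of Theorem 2)

Let $X_t$ be the labeled set just before the query $u_t$. Let $f_t$ and $g_t$ be the minimum norm interpolators on $X_t$ of the observed labels and of $g$, respectively. Put
$$v_t=V_{X_t}(u_t),\qquad\theta_t=\Big(\int\big(\chi_{u_t}^{X_{t+1}}\big)^2dP\Big)^{1/2},\qquad r_t=|g(u_t)-g_t(u_t)| .$$
Theorem 1 gives $\theta_t\le1$.

**Step 1: The correct labels.** Adding one point gives the orthogonal updates
$$\|g_{t+1}\|_{\mathcal H}^2-\|g_t\|_{\mathcal H}^2=\frac{r_t^2}{v_t},\qquad V_{X_t}(x)-V_{X_{t+1}}(x)=v_t\,\chi_{u_t}^{X_{t+1}}(x)^2 .$$
Summing over $t$, and integrating the second identity against $P$, yields
$$\sum_t\frac{r_t^2}{v_t}\le B^2,\qquad\sum_tv_t\theta_t^2\le1. \tag{8}$$
By Cauchy–Schwarz, $\sum_tr_t\theta_t\le B$. So at most $2B/\sqrt s$ queries have $r_t\theta_t\ge\sqrt s/2$.

**Step 2: Reduction to one mislabeled point.** Let $Z$ be the set of mislabeled points. Then
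$$f_t=g_t-2\sum_{z\in Z\cap X_t}g(z)\chi_z^{X_t}.$$
Because $g(u_t)=\pm1$, we have $\big|1-|f_t(u_t)|\big|\le|g(u_t)-f_t(u_t)|$. By (3),
$$\sqrt{\mathsf{score}_{\mathtt D}(u_t)}\le r_t\theta_t+2\sum_{z\in Z\cap X_t}|\chi_z^{X_t}(u_t)|\,\theta_t .$$
If $m=0$, we are done. Otherwise put $\eta=\sqrt s/(4m)$. Every query of score at least $s$ that was not counted in Step 1 satisfies
$$|\chi_z^{X_t}(u_t)|\,\theta_t\ge\eta \tag{9}$$
for some $z\in Z\cap X_t$. We fix $z$ and count these queries.

**Step 3: Queries far from $z$.** If $\|u_t-z\|_2\ge h$, then $\rho(u_t,z)\ge1/2$. The first bound in (4) gives $\chi_z^{X_t}(u_t)^2\le v_t$. So (9) implies $v_t\theta_t^2\ge\eta^2$. By (8), this happens at most $\eta^{-2}$ times.

**Step 4: Queries near $z$.** Every other query satisfies $R\le\|u_t-z\|_2<2R$ for some $R=2^{-j}h$ with $1\le j\le\lceil\log_2(h/\delta)\rceil$. In this shell $\rho(u_t,z)\ge R/(2h)$. By (1), $v_t\le2\operatorname{dist}(u_t,X_t)/h$. Using (9), $\theta_t\le1$ and the second bound in (4), we get
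$$\eta\le|\chi_z^{X_t}(u_t)|\le\frac{4\operatorname{dist}(u_t,X_t)}R .$$
The queries in this shell that satisfy (9) are therefore at least $\eta R/4$ apart. They lie in a ball of radius $2R$, so a comparison of volumes shows that there are at most $(1+16/\eta)^d$ of them.

Summing over the shells and over $z\in Z$, and adding the count from Step 1, gives $T(s)$. ∎

### B.3 Cluster exploration (Proof of Theorem 3)

Fix a pool point $v\in A$ and put $\varepsilon=1/(20n^2)$. Let $X$ be any set of at most $n$ labeled pool points outside $A$. Then $k(z,v)\le\varepsilon$ for all $z\in X$. We show that $\mathsf{score}_{\mathtt D}(v)\ge\alpha/16$.

**Step 1: The prediction at $v$ is small.** Let $\mathbf Q$ be the inverse kernel matrix of $X$. For $z\in X$, the identity $\sum_{w\in X}Q_{zw}k(w,z)=1$ gives
$$\chi_z^X(v)=\sum_{w\in X}Q_{zw}k(w,v)=k(z,v)+\sum_{w\ne z}Q_{zw}\big[k(w,v)-k(w,z)k(z,v)\big].$$
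By the triangle inequality, $k(w,v)\ge k(w,z)k(z,v)$ and $k(z,v)\ge k(w,z)k(w,v)$. Hence
$$0\le k(w,v)-k(w,z)k(z,v)\le k(w,v)\big(1-k(w,z)^2\big)\le2\varepsilon\rho(w,z).$$
Lemma 2 gives $\rho(w,z)|Q_{zw}|\le1$, so $|\chi_z^X(v)|\le2n\varepsilon$. Summing over $z$ yields $|f(v)|\le2n^2\varepsilon=1/10$.

**Step 2: A label at $v$ affects all of $A$.** Put $X'=X\cup\{v\}$. The function $k(v,\cdot)$ is its own minimum norm interpolator on $X'$, so
$$k(v,x)=\chi_v^{X'}(x)+\sum_{z\in X}k(v,z)\chi_z^{X'}(x).$$
By Theorem 1, the sum has absolute value at most $n\varepsilon\le1/20$. For $x\in A$ we have $k(v,x)\ge e^{-1}$, and therefore $\chi_v^{X'}(x)>0.3$.

**Step 3: Counting queries.** By (3),
$$\mathsf{score}_{\mathtt D}(v)\ge(0.9)^2(0.3)^2\alpha>\alpha/16 .$$
If the first $n$ queries all missed $A$, each would have scored at least as much as $v$ did at that time. There would then be $n>T(\alpha/16)$ queries of score at least $\alpha/16$, contradicting Theorem 2. ∎
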